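# Singleton–Hamming Bounds for $(r,\delta)$-Quantum Locally Recoverable Codes Without Purity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the dimension $K$ of $q$-ary $(r,\delta)$-quantum locally recoverable codes of length $n$ and distance $d$, assuming neither purity nor a stabilizer structure. For disjoint recovery sets of size $N=r+\delta-1$, we obtain a linear-programming bound and use it to add a sphere-packing term to the known Singleton-like bounds. The resulting bound also holds for overlapping recovery sets when $n\ge 13N^2d\log_2N$. For fixed $q,r,\delta$, every code with $d>2\delta$ satisfies
$$\log_qK\le\Big(1-\frac{2(\delta-1)}N\Big)n-u\log_q\frac nu+O(u),\qquad u=\Big\lfloor\frac{d-1}{2\delta}\Big\rfloor .$$
For prime powers $q\ge N$, the coefficient $u$ is optimal when $2\delta<d\le5\delta$, and the exact bound is attained at infinitely many lengths when $2r<d\le3\delta$.

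## I. Introduction

A quantum locally recoverable code (qLRC) repairs a few erased qudits by acting on a small part of the system. In an $(r,\delta)$-qLRC, each qudit lies in a recovery set of at most $N=r+\delta-1$ qudits, within which any $\delta-1$ erasures can be corrected. We ask how large $k=\log_qK$ can be. Throughout, $a=r-\delta+1$.

Golowich and Guruswami [1] introduced qLRCs for one erasure, and Galindo *et al.* [2] defined the $(r,\delta)$ version. For $s=n/N$ disjoint recovery sets of size $N$, Guruswami, Kshirsagar and Trivedi [3, Thm. 2.10] extended a bound of [1] to
$$k\le as-2(d-1)+2(\delta-1)\lceil (d-1)/r\rceil. \tag{1}$$
Stylianou and Boche [4] derived Singleton-like and linear-programming (LP) bounds for pure disjoint codes from blockwise weight enumerators. They left open the extension of this method to impure codes and to overlapping recovery sets. Ma and Shi [5] proved Singleton-like bounds for pure and for general codes with overlaps, and asked for alphabet-dependent bounds that need no partition. The explicit alphabet-dependent bounds known to us concern CSS codes or pure Hermitian codes [6]–[8]. For fixed $q,r,\delta,d$, neither the Singleton-like bounds nor the sphere-packing bound of [8] lies more than a constant below $an/N$.

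The quantum LP method rests on the enumerators of Shor and Laflamme [9] and Rains [10]. Ashikhmin and Litsyn [11] and Li and Xing [12] used it to prove the Hamming bound for long impure codes without locality, and Zhang and Chen [13] recently removed the length restriction. For classical linear LRCs, sphere packing has been combined with locality in [14]–[16]. The arguments of [15], [16] remove coordinates from each recovery set and apply the Hamming bound to a shorter code. We follow this plan, but for an impure quantum code the removal need not leave a code with the required dimension and distance.

Our main step is to remove *two* correctable sets and add the weight enumerators associated with them. The sum satisfies the MacWilliams identity of a code on the remaining qudits. This gives an LP bound for impure disjoint qLRCs (Corollary 1) and our main bound (Theorem 4), which also covers overlapping recovery sets when $n\ge13N^2d\log_2N$.

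Theorem 4 contains (1) and both Singleton-like bounds of [4]. For disjoint codes with fixed $q,r,\delta$, it lowers their bound on $K$ by a factor of order $n^{\lfloor(d-1)/2\delta\rfloor}$ at every fixed $d>2\delta$. It also lowers the rate bound from (1) at every positive relative distance where that bound is positive. For disjoint codes with $d\le2\delta$ we claim no improvement. Sections VII and VIII treat disjoint codes over small alphabets and give constructions that measure how tight the bounds are.

## II. Preliminaries

Fix integers $q\ge2$ and $r\ge\delta\ge2$; no qLRC with $K\geq 2$ exists for $r<\delta$ [5, Lemma 11]. Put
$$e=\delta-1,\qquad N=r+e\ge3,\qquad a=N-2e\ge1 .$$
Let $\mathcal Q\subseteq(\mathbb C^q)^{\otimes n}$ be a subspace of dimension $K\ge2$ with projector $P$. A set $U\subseteq[n]$ is *correctable* if the Knill–Laflamme (KL) condition $PEP\in\mathbb CP$ holds for all operators $E$ supported on $U$. The distance of $\mathcal Q$ is the smallest size of a set that is not correctable. We write $((n,K,d))_q$ for a code of distance *at least* $d$.

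**Definition 1.** The code $\mathcal Q$ is an *$(r,\delta)$-qLRC* if $[n]$ is covered by *recovery sets* $J$ of size at most $N$ with the following property. For each $I\subseteq J$ with $|I|\le e$, some channel supported on $J$ undoes, on all code states, every channel supported on $I$. As in [4], we call $\mathcal Q$ *disjoint* if the recovery sets partition $[n]$ into $s=n/N$ blocks of size $N$.

### A. Error basis

Let $G_U$ be the group of vectors in $(\mathbb Z_q^2)^n$ supported on $U$. For $x=((x_i',x_i''))_i$, let $E_x=\bigotimes_iX^{x_i'}Z^{x_i''}$, where $X$ and $Z$ are the shift and phase operators. The $E_x$ with $x\in G_U$ form an orthogonal basis of the operators supported on $U$. They satisfy $E_xE_yE_x^\dagger=\chi(x,y)E_y$. The bicharacter $\chi$ is nondegenerate on each $G_U$ and equals $1$ on pairs with disjoint supports.

### B. Krawtchouk polynomials

For an alphabet of size $m$, let $\mathsf K^{(M)}_u(i)$ be the coefficient of $z^u$ in $(1-z)^i(1+(m-1)z)^{M-i}$. The values $\phi_i=\mathsf K_u^{(M)}(i)$ satisfy the standard difference equation
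$$(m-1)(M-i)(\phi_i-\phi_{i+1})=mu\,\phi_i+i(\phi_{i-1}-\phi_i). \tag{2}$$
We write $V_m(L,u)=\sum_{i=0}^u\binom Li(m-1)^i$, with $V_m(L,0)=1$ for every $L$. We also use $(L/u)^u\le\binom Lu\le\sum_{i\le u}\binom Li\le(3L/u)^u$ for $1\le u\le L$.

## III. KL Conditions and the Core of a qLRC

For a recovery set $J$, let $\mathcal Q_J$ be the support of $\operatorname{Tr}_{J^c}P$. Let $\Pi_J$ be its projector, extended by the identity outside $J$. The first part of the next lemma is the local KL condition of [4, Thm. 1] and [5, Lemma 9].

**Lemma 1.** *We have $\Pi_JP=P$, and $\Pi_JE\Pi_J\in\mathbb C\Pi_J$ for every $E$ supported on at most $e$ qudits of $J$. Consequently, if $|U\cap J|\le e$ and $U\setminus J$ is correctable, then $U$ is correctable.*

*Proof.* For $M$ supported on $J$, the conditions $MP=0$ and $M\Pi_J=0$ are equivalent, since both say that $\operatorname{Tr}(M^\dagger M\operatorname{Tr}_{J^c}P)=0$. Taking $M=\mathbb I-\Pi_J$ gives $\Pi_JP=P$.

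Let $I\subseteq J$ with $|I|\le e$, and let $R_i$ be Kraus operators of its recovery channel. This channel undoes the completely depolarizing channel on $I$. Hence $R_iE_xP=c_{ix}P$ for all $x\in G_I$ and some scalars $c_{ix}$. It follows that $R_iE_x\Pi_J=c_{ix}\Pi_J$, so
$$\Pi_JE_x\Pi_J=\sum_i(R_i\Pi_J)^\dagger R_iE_x\Pi_J=\sum_i\overline{c_{i0}}\,c_{ix}\,\Pi_J .$$

Finally, let $E$ and $F$ be supported on $U\cap J$ and $U\setminus J$. Since $F$ commutes with $\Pi_J$, we get $PEFP=P\Pi_JE\Pi_JFP\in\mathbb C\,PFP\subseteq\mathbb CP$. Such products span the operators supported on $U$. ∎

We now split off two correctable sets and call the remainder the *core*. Sequential selection of recovery sets was used in [1], [5]. Here we also track the selected sets that meet no other.

**Theorem 1 (Core).** *Let $\mathcal Q$ be an $((n,K,d))_q$ $(r,\delta)$-qLRC. There are a partition $[n]=S_1\sqcup S_2\sqcup C$ and disjoint sets $C_1,\dots,C_{s'}\subseteq C$ of size $a$ such that:*

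1. *$g:=n/N-s'\ge0$ and $|C|\le an/N-g/(2N)$.*
2. *Both $S_1\cup T$ and $S_2\cup T$ are correctable whenever $T\subseteq C_1\cup\dots\cup C_{s'}$ satisfies*
$$\operatorname{cost}(T):=|T|+e\cdot\#\{\ell:T\cap C_\ell\ne\emptyset\}\le d-1 .$$

*If $\mathcal Q$ is disjoint, we may take $s'=s$ and $C=C_1\cup\dots\cup C_s$.*

*Proof.* Select recovery sets $J_1,J_2,\dots$ until they cover $[n]$, and write $W_\ell=J_1\cup\dots\cup J_\ell$. At step $\ell$, select a set not contained in $W_{\ell-1}$, choosing one that meets $W_{\ell-1}$ if possible. Let $M_\ell=J_\ell\setminus W_{\ell-1}$. Choose disjoint sets $S_{1,\ell},S_{2,\ell}\subseteq M_\ell$, each of size at most $e$, with total size $\min(|M_\ell|,2e)$. Put $S_i=\bigcup_\ell S_{i,\ell}$, and let $C$ be the rest of $[n]$.

Cut the sequence into runs, starting a new run whenever $J_\ell\cap W_{\ell-1}=\emptyset$. At such a step, every recovery set is contained in $W_{\ell-1}$ or disjoint from it. Sets in different runs are therefore disjoint. Call $J_\ell$ *isolated* if it has size $N$ and forms a run by itself. Let $C_1,\dots,C_{s'}$ be the intersections of $C$ with the isolated sets. For a disjoint code, all blocks are isolated.

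1) Put $\psi(x)=ax/N-\max(x-2e,0)=\min\{ax,\,2e(N-x)\}/N$. Then
$$an/N-|C|=\sum_\ell\psi(|M_\ell|),$$
where $\psi(N)=0$ and $\psi(x)\ge1/N$ for $1\le x\le N-1$. The non-isolated sets cover $gN$ qudits, so there are at least $g$ of them. In each of their runs, at least half of the sets have $|M_\ell|<N$. The sum is thus at least $g/(2N)$.

2) Fix $i\in\{1,2\}$. The union of $T$ with the sets $S_{i,\ell}$ for which $J_\ell$ meets $T$ has size $\operatorname{cost}(T)$, so it is correctable. Add the other sets $S_{i,\ell}$ one at a time, in decreasing order of $\ell$. Each such $J_\ell$ avoids the isolated sets that meet $T$, and it avoids every $M_{\ell'}$ with $\ell'>\ell$. So when $S_{i,\ell}$ is added, the enlarged set meets $J_\ell$ exactly in $S_{i,\ell}$. By Lemma 1 it remains correctable. ∎

## IV. Core Weight Enumerators

Let $[n]=S_1\sqcup S_2\sqcup C$ be any partition. For $x\in G_C$ and $i\in\{1,2\}$, define
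$$A^{(i)}_x=q^{-|S_i|}\sum_{v\in G_{S_i}}|\operatorname{Tr}(E_{v+x}P)|^2,\qquad B^{(i)}_x=q^{-|S_i|}\sum_{v\in G_{S_i}}\operatorname{Tr}(E_{v+x}PE_{v+x}^\dagger P).$$
These treat $S_i$ as the unitary enumerators [10] do, and $C$ as the Shor–Laflamme enumerators [9] do. The *core enumerators* are
$$A_x=A_x^{(1)}+A_x^{(2)},\qquad B_x=B_x^{(1)}+B_x^{(2)} .$$
Call $x$ *admissible* if both $S_1\cup\operatorname{supp}x$ and $S_2\cup\operatorname{supp}x$ are correctable.

**Theorem 2 (Properties of the core enumerators).** *For every code and every partition:*

1. *$A_x\ge0$, $B_x\ge0$ and $A_0>0$.*
2. *$A_x=KB_x$ for every admissible $x$.*
3. *$B_x=q^{-|C|}\sum_{y\in G_C}\chi(x,y)A_y$.*

*Proof.* 1) All summands are nonnegative, and $\operatorname{Tr}P>0$.

2) If $PEP=cP$, then $|\operatorname{Tr}(EP)|^2=|c|^2K^2$ and $\operatorname{Tr}(EPE^\dagger P)=|c|^2K$.

3) The expansion $P=q^{-n}\sum_y\operatorname{Tr}(E_y^\dagger P)E_y$ gives
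$$\operatorname{Tr}(E_{v+x}PE_{v+x}^\dagger P)=q^{-n}\sum_{y\in G_{[n]}}\chi(v+x,y)\,|\operatorname{Tr}(E_yP)|^2 .$$
The sum of $\chi(v,y)$ over $v\in G_{S_1}$ is $q^{2|S_1|}$ if $y$ vanishes on $S_1$, and zero otherwise. Hence
$$B^{(1)}_x=q^{|S_1|+|S_2|-n}\sum_{y\in G_C}\chi(x,y)A^{(2)}_y .$$
Exchange the indices $1$ and $2$ and add the two identities. ∎

*Remark.* The KL condition relates $B^{(1)}$ to $A^{(1)}$, while the MacWilliams transform relates it to $A^{(2)}$. After adding the two families, both relations concern the same pair $(A,B)$. This is why purity is not needed.

## V. Linear Programming Bound

Theorem 2 lets us apply the method of [11] to the core. For $f:G_C\to\mathbb R$, put $\hat f(y)=q^{-|C|}\sum_{x\in G_C}\chi(x,y)f(x)$.

**Theorem 3 (LP bound).** *Let $\mathcal T$ be a set of admissible vectors and let $\gamma>0$. Suppose that $\hat f\ge0$, $\hat f(0)>0$, $f\le\gamma\hat f$ on $\mathcal T$, and $f\le0$ outside $\mathcal T$. Then $K\le\gamma$.*

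*Proof.* By Theorem 2,
$$K\sum_y\hat f(y)A_y=K\sum_xf(x)B_x\le\sum_{x\in\mathcal T}f(x)A_x\le\gamma\sum_y\hat f(y)A_y ,$$
and the last sum is positive. ∎

For disjoint codes this gives an impure counterpart of [4, Thm. 5]. For $\boldsymbol i,\boldsymbol w\in\{0,\dots,a\}^s$, let $\mathsf K_{\boldsymbol i}(\boldsymbol w)=\prod_\ell\mathsf K^{(a)}_{i_\ell}(w_\ell)$, with alphabet size $q^2$.

**Corollary 1.** *Let $\mathcal S=\{\boldsymbol i:\sum_{\ell:\,i_\ell>0}(i_\ell+e)\le d-1\}$. Let $f=\sum_{\boldsymbol i}f_{\boldsymbol i}\mathsf K_{\boldsymbol i}$ satisfy $f_{\boldsymbol i}\ge0$ everywhere, $f_{\boldsymbol i}>0$ on $\mathcal S$, and $f\le0$ outside $\mathcal S$. Then every disjoint $((n,K,d))_q$ $(r,\delta)$-qLRC satisfies*
$$K\le q^{-as}\max_{\boldsymbol i\in\mathcal S}f(\boldsymbol i)/f_{\boldsymbol i}.$$

*Proof.* Use the partition of Theorem 1, and regard $f$ as a function of the weights of $x$ on $C_1,\dots,C_s$. Vectors with weights in $\mathcal S$ are admissible. If $y$ has weights $\boldsymbol i$, then $\hat f(y)=q^{as}f_{\boldsymbol i}$. Apply Theorem 3. ∎

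Next we take $f$ to be the autocorrelation of a Hamming ball, as in [11], [12]. We prove the inequality needed for this choice directly.

**Lemma 2 (Packing in the core).** *Suppose that $C$ contains $L\ge8u$ disjoint sets of size $j$, called cells. Suppose also that adding any $2u$ cells to $S_1$, or to $S_2$, gives a correctable set. Then*
$$K\le q^{|C|}/V_{q^{2j}}(L,u).$$

*Proof.* Put $m=q^{2j}\ge4$ and $V=V_m(L,u)$. The *cell weight* of a vector supported on the cells is the number of cells on which it is nonzero. Let $\mathcal B$ and $\mathcal T$ consist of the vectors supported on at most $u$ and at most $2u$ cells, respectively. Set $f(x)=|\mathcal B\cap(x+\mathcal B)|$. Then $f$ vanishes outside $\mathcal T$, all vectors of $\mathcal T$ are admissible, and
$$\hat f(x)=q^{-|C|}\Big|\sum_{y\in\mathcal B}\chi(y,x)\Big|^2 .$$
By Theorem 3, it suffices to show that $Vf\le q^{|C|}\hat f$ on $\mathcal T$. At $x=0$ both sides equal $V^2$, which settles the case $u=0$.

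Now let $x$ have cell weight $w$ with $1\le w\le2u$. Put $\beta=0.73$ and $\eta=1/(7(m-1))\le1/21$. Since $L\ge8u$, each term of the sum $V_m(L,u)$ is at most $\eta$ times the next. Therefore $V_m(L,u-t)\le\eta^tV$ for $0\le t\le u$.

*Upper bound on $f$.* Let $y$ and $y-x$ lie in $\mathcal B$. Suppose that $y$ differs from both $0$ and $x$ on exactly $c$ of the $w$ cells of $x$. On these $w$ cells, the cell weights of $y$ and $y-x$ add up to $w+c$. On the other cells the two vectors agree, so their cell weight there is at most $u-(w+c)/2$. Hence
$$f(x)\le\sum_c\binom wc(m-2)^c\,2^{w-c}\,\eta^{(w+c)/2}\,V=\Big(2\sqrt\eta-\eta+\frac17\Big)^wV\le\beta^{2w}V .$$
The last step holds because $2\sqrt\eta-\eta$ is increasing for $\eta\le1$ and $2/\sqrt{21}+2/21<0.532<\beta^2$.

*Lower bound on $\hat f$.* Put $\phi_i=\mathsf K_u^{(L-1)}(i)$. The generating function gives
$$\sum_{y\in\mathcal B}\chi(y,x)=\sum_{t\le u}\mathsf K_t^{(L)}(w)=\phi_{w-1}.$$
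First,
$$\phi_0=\Big(1-\frac uL\Big)\binom Lu(m-1)^u\ge\frac78(1-\eta)V\ge\beta V .$$
We show by induction that $\phi_{i+1}\ge\beta\phi_i$ for $0\le i\le2u-2$. The last term of (2) vanishes for $i=0$. For $i\ge1$, the induction hypothesis bounds it by $2u(\beta^{-1}-1)\phi_i\le0.74\,u\,\phi_i$. Since $L-1-i\ge6u$, equation (2) yields
$$\phi_i-\phi_{i+1}\le\frac{m+0.74}{6(m-1)}\,\phi_i\le0.27\,\phi_i .$$
Thus $\phi_{w-1}\ge\beta^wV$, and $q^{|C|}\hat f(x)\ge\beta^{2w}V^2\ge Vf(x)$. ∎

## VI. Singleton–Hamming Bound

The main theorem divides the distance between a Singleton term, governed by $h$, and a packing term, governed by $u$.

**Theorem 4 (Singleton–Hamming bound).** *Let $\mathcal Q$ be an $((n,K,d))_q$ $(r,\delta)$-qLRC with $K\ge2$. Let $h,u\ge0$ and $1\le j\le a$ be integers, put $b=\lceil h/a\rceil$, and suppose that*
$$h+eb+2u(j+e)\le d-1 .$$
*Put $L=\lfloor a/j\rfloor(\lfloor n/N\rfloor-2b)$. Then*
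$$K\le\frac{q^{\,an/N-2h}}{V_{q^{2j}}(L,u)} \tag{3}$$
*in each of the following cases:*

- *(a) $\mathcal Q$ is disjoint, and either $u=0$ or $L\ge8u$.*
- *(b) The recovery sets are arbitrary, and $n\ge13N^2d\log_2N$.*

*Proof.* Take the sets of Theorem 1, and list the qudits of $C_1,\dots,C_{s'}$ set by set. An initial or final segment of at most $h$ qudits has cost at most $h+eb$. Put $\nu=\lfloor a/j\rfloor$ and $L'=\nu(s'-2b)$.

Assume for the moment that $2h\le as'$, and that $u=0$ or $L'\ge8u$. Move the first $h$ listed qudits into $S_1$ and the last $h$ into $S_2$. If $u\ge1$, choose $\nu$ disjoint cells of size $j$ in each of the $s'-2b$ untouched sets $C_\ell$. Either segment together with $2u$ cells has cost at most $d-1$. Theorem 1 and Lemma 2 therefore give
$$K\le\frac{q^{\,an/N-g/(2N)-2h}}{V_{q^{2j}}(L',u)} . \tag{4}$$

(a) Here $g=0$ and $L'=L$, so we only need to check that $2h\le as$. Otherwise $C$ splits into an initial and a final segment, each of size at most $h$. Moving them into $S_1$ and $S_2$ leaves an empty core. Lemma 2 with $u=0$ then gives $K\le1$, a contradiction.

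(b) The hypothesis on $h,u,j$ implies $b\le d/2$, $u\le d/4$ and $h+ju\le d$.

Suppose first that $s'\ge n/(2N)$. Then $s'\ge10Nd$, because $6.5\log_23>10$. Hence $2h\le as'$ and $L'-u\ge9\nu Nd$, so (4) applies. Moreover $0\le L-L'\le\nu g$. For $i\le u$ it follows that
$$\binom Li\Big/\binom{L'}i\le\Big(1+\frac{L-L'}{L'-u}\Big)^u\le\exp\Big(\frac g{36N}\Big)\le q^{g/(2N)} .$$
Thus $V_{q^{2j}}(L,u)\le q^{g/(2N)}V_{q^{2j}}(L',u)$, and (4) implies (3).

Suppose now that $s'<n/(2N)$, so that $g>n/(2N)$. Apply Lemma 2 with radius zero to the original partition. This gives $k\le|C|\le an/N-n/(4N^2)$. On the other hand, $0\le L\le n$, and $u\log_2(3n/u)$ increases with $u$ for $u\le n$. Hence
$$2h+\log_qV_{q^{2j}}(L,u)\le2d+\frac d4\log_2\frac{12n}d .$$
It remains to check that $8+\log_2(12x)\le x/N^2$ for $x=n/d$. At $x=13N^2\log_2N$, the left side is at most $15.3+3\log_2N$, which is at most $13\log_2N$ because $N\ge3$. Beyond this point the right side grows faster. ∎

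We now compare (3) with the known bounds for disjoint codes. Taking $u=0$ and $h=\max\{0,\,d-1-e\lceil(d-1)/r\rceil\}$ recovers (1).

This case also contains [4, Thms. 4 and 6]. Let $d$ be the distance of a pure disjoint code. Lemma 1 gives $d\ge\delta$. The quantum Singleton bound [17] gives $\dim\mathcal Q_J\le q^a$, so the marginal on $r+1$ qudits of a block has rank at most $q^{a+e-1}<q^{r+1}$. Purity makes all marginals on $d-1$ qudits maximally mixed, so $d\le r+1$. For $\delta\le d\le r+1$, both bounds of [4] coincide with (1) and read $k\le as-2(d-\delta)$.

The gain comes from $u\ge1$. The following examples are for disjoint qubit codes, with $h=0$ and $j=1$.

| $(n,d,r,\delta)$ | Previous bound | Bound (3) |
|---|---|---|
| $(600,5,5,2)$ | $k\le394$ by [4] or (1) | $k<390$, using $u=1$ |
| $(400,41,3,2)$ | $k\le148$ by (1) | $k<130$, using $u=10$ |

**Corollary 2.** *Fix $q,r,\delta$.*

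1. *Every $((n,K,d))_q$ $(r,\delta)$-qLRC with $K\ge2$ and $d>2\delta$, disjoint or not, satisfies*
$$k\le\frac{an}N-u\log_q\frac nu+O(u),\qquad u=\Big\lfloor\frac{d-1}{2\delta}\Big\rfloor .$$
2. *Let $0<\Delta<r/(2N)$, and let $R_0=a/N-2a\Delta/r$ be the rate bound given by (1). Disjoint codes with $n\to\infty$ and $d/n\to\Delta$ satisfy $\limsup k/n<R_0$.*

*Proof.* 1) If case (b) applies, take $h=0$ and $j=1$, and note that $L\ge n/(2N)$. Otherwise $n/u=O(1)$. It then suffices that $k\le|C|\le an/N$, by Theorem 1 and Lemma 2 with radius zero.

2) Let $0<\varepsilon<\min\{\Delta/(2\delta),R_0/8\}$. Take $j=1$, $u=\lfloor\varepsilon n\rfloor$ and $h=a\lfloor(d-1-2u\delta)/r\rfloor$. Then $L=as-2h$, and $L/n$ tends to $R_0+4a\delta\varepsilon/r$. Case (a) gives
$$\limsup\frac kn\le R_0+\frac{4a\delta\varepsilon}r-\varepsilon\log_q\frac{R_0}\varepsilon ,$$
which is less than $R_0$ for small $\varepsilon$. ∎

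## VII. Disjoint Codes over Small Alphabets

When $q$ is small, a block may be unable to hold $a$ logical qudits. Let $\kappa$ be the largest dimension of a $q$-ary code of length $N$ and distance at least $\delta$, and assume $\kappa\ge2$. Let $\delta_*\ge\delta$ be the largest distance of a code of length $N$ and dimension $\kappa$.

If an $((N,q^a,\delta))_q$ code exists, the quantum Singleton bound gives $\kappa=q^a$ and $\delta_*=\delta$. Such a code exists for every prime power $q\ge N$ [18]. The next theorem shows that the logarithmic term is present for every value of $\kappa$.

**Theorem 5.** *If $u\ge1$ is an integer and $d>2u\delta_*$, then every disjoint $((n,K,d))_q$ $(r,\delta)$-qLRC satisfies*
$$K\le2\kappa^s\,(12\kappa^2u/s)^u .$$

*Proof.* By Lemma 1, $\mathcal Q\subseteq\bigotimes_\ell\mathcal Q_{J_\ell}$ and $\dim\mathcal Q_{J_\ell}\le\kappa$. We may therefore assume $s>12\kappa^2u$.

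If $\dim\mathcal Q_{J_\ell}=\kappa$, some Hermitian operator on at most $\delta_*$ qudits has a nonscalar compression $H_\ell$ to $\mathcal Q_{J_\ell}$. After shifting and scaling, $H_\ell$ is traceless, has spectrum in $[-1,1]$, and has the eigenvalue $1$. If $\dim\mathcal Q_{J_\ell}<\kappa$, put $H_\ell=0$.

Let $x,y$ range over a product orthonormal eigenbasis of $\bigotimes_\ell\mathcal Q_{J_\ell}$. Write $\lambda_\ell(x)$ for the eigenvalue of $H_\ell$, and put $p_x=P_{xx}\in[0,1]$. If $H$ is a product of at most $2u$ distinct $H_\ell$, then $PHP\in\mathbb CP$, so $K\operatorname{Tr}(PHPH)=(\operatorname{Tr}PH)^2$. By linearity,
$$K\sum_{x,y}|P_{xy}|^2F(x,y)=\sum_{x,y}p_xp_yF(x,y) \tag{5}$$
for every multilinear polynomial $F$ of degree at most $2u$ in the variables $z_\ell=\lambda_\ell(x)\lambda_\ell(y)$.

Let $\sigma_u$ be the $u$th elementary symmetric polynomial. Take $F=\mathbb E[\sigma_u(\xi)^2]$, where the $\xi_\ell\in\{\pm1\}$ are independent with means $z_\ell$. This polynomial is multilinear, has degree at most $2u$, and has constant term $\binom su$. By Jensen's inequality, $F\ge\sigma_u(z)^2\ge0$. Since each $H_\ell$ is traceless, $\sum_yF(x,y)\le\kappa^s\binom su$.

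Keep only the diagonal terms on the left of (5), and use $2p_xp_y\le p_x^2+p_y^2$ on the right. This gives
$$K\sum_xp_x^2F(x,x)\le\kappa^s(3s/u)^u\sum_xp_x^2 . \tag{6}$$

Call $x$ *typical* if $\lambda_\ell(x)=1$ for at least $s/(2\kappa)$ indices $\ell$. Then $F(x,x)\ge(s/(2\kappa u))^{2u}$. If the typical vectors contribute at least half of $\sum_xp_x^2$, the claim follows from (6).

Otherwise, label the eigenvectors in each block by distinct elements of $[\kappa]$, using the label $1$ only for an eigenvector of eigenvalue $1$. By the Chernoff bound, at most $\kappa^s\exp(-s/(8\kappa))$ vectors are atypical. Since $\sum_xp_x=K$, we obtain
$$K^2/\kappa^s\le\sum_xp_x^2\le2\kappa^s\exp(-s/(8\kappa)).$$
Hence $K\le2\kappa^s\exp(-s/(16\kappa))\le2\kappa^s(16\kappa u/s)^u$, and $16\kappa\le12\kappa^2$. ∎

## VIII. Tightness

We concatenate an optimal local code with known outer codes. Fix $q,r,\delta$ with $\kappa\ge2$, and let $n=sN$. Let $k_{\max}$ be the largest $k$ among disjoint $(r,\delta)$-qLRCs of length $n$ and distance at least $d$. Put
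$$\Lambda=s\log_q\kappa-k_{\max},\qquad D=\lceil d/\delta_*\rceil,\qquad u=\lfloor(D-1)/2\rfloor=\lfloor(d-1)/(2\delta_*)\rfloor .$$

**Theorem 6.**

1. *There is $c=c(q,r,\delta)>0$ such that, for $2\delta_*<d\le cn$,*
$$u\log_q(n/d)-O(d)\le\Lambda\le(D-1)\log_q(n/d)+O(d).$$
2. *If $2\delta_*<d\le5\delta_*$, then $\Lambda=u\log_qn+O(\sqrt{\log n})$.*
3. *If $\kappa=q^a$, then 1) and 2) also hold when $k_{\max}$ is taken over all $(r,\delta)$-qLRCs.*
4. *Let $q$ be a prime power, $\kappa=q^a$ and $2r<d\le3\delta$. For infinitely many $s$, the largest dimension of any $(r,\delta)$-qLRC of length $sN$ and distance at least $d$ is exactly*
$$\frac{q^{as}}{1+s(q^{2a}-1)} .$$

*Proof.* The lower bounds on $\Lambda$ come from Theorem 5 and, for 3), from Corollary 2.

For the constructions, encode each symbol of an $((s,K,D))_\kappa$ outer code with an $((N,\kappa,\delta_*))_q$ code. The result is a disjoint $(r,\delta)$-qLRC of distance at least $D\delta_*\ge d$. For 1)–3) we use graph codes [19], [20] as outer codes.

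Let $\Gamma$ be a symmetric $m\times m$ matrix over $\mathbb Z_\kappa$ with zero diagonal, and let $\omega$ be a primitive $\kappa$th root of unity. The vectors
$$|\Gamma,y\rangle=\kappa^{-m/2}\sum_{v\in\mathbb Z_\kappa^m}\omega^{\,y\cdot v+\sum_{i<i'}\Gamma_{ii'}v_iv_{i'}}|v\rangle,\qquad y\in\mathbb Z_\kappa^m,$$
are orthonormal. Up to a phase, $X^xZ^z$ shifts the label $y$ by $z-\Gamma x$. Let $\mathcal F$ be the set of shifts caused by errors of weight between $1$ and $D-1$. If $0\notin\mathcal F$, then any set of labels with no difference in $\mathcal F$ spans a code of distance at least $D$.

Choose $\Gamma$ uniformly at random. If $x\ne0$ is supported in a set $U$ of size $D-1$, the entries of $\Gamma x$ outside $U$ are independent, and each vanishes with probability at most $1/2$. Therefore
$$\Pr[0\in\mathcal F]\le\binom m{D-1}\kappa^{D-1}2^{-(m-D+1)},$$
which is less than $1$ once $m/D$ exceeds a constant depending on $\kappa$.

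For 1), take $m=s$ and choose the labels greedily. This gives $K\ge\kappa^s/V_{\kappa^2}(s,D-1)$, as required.

For 2), fix one $m$ and one $\Gamma$ with $0\notin\mathcal F$. Use the block-diagonal matrix made of $t=\lfloor s/m\rfloor$ copies of $\Gamma$, and put the leftover symbols in a fixed state. Every error of weight between $1$ and $D-1$ on the $mt$ symbols now changes between $1$ and $D-1$ of the $t$ groups of the label. So any classical code of length $t$ and distance at least $D$ over $\kappa^m$ symbols is a valid set of labels.

Yekhanin [21] proved that, for every fixed alphabet size $M$ and fixed distance $D'\ge4$, there are codes of all large lengths $t$ with redundancy at most $(D'-3)\log_Mt+O(\sqrt{\log t})$. Take $D'=\max(D,4)$. For $D\in\{3,4,5\}$ we have $D'-3=u$, which proves 2). The same constructions prove 3).

For 4), let $m\ge2$ be coprime to $\kappa^2-1$, and put $s=(\kappa^{2m}-1)/(\kappa^2-1)$. There is a quantum Hamming code with parameters $((s,\kappa^{s-2m},3))_\kappa$ [22]. Its concatenation has the stated dimension and distance at least $3\delta$. For large $m$, Theorem 4(b) applies with $h=0$, $j=a$ and radius $1$, because $2(a+e)=2r\le d-1$. It gives the same value. ∎

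## IX. Conclusion

Adding the enumerators of two correctable sets extends the LP method to impure qLRCs. For $d>2\delta$ it yields a sphere-packing correction to the Singleton-like bounds, which survives overlapping recovery sets when $n\ge13N^2d\log_2N$. When local quantum MDS codes exist and $N\mid n$, the correction has the right order for $2\delta<d\le cn$ and the right leading coefficient for $2\delta<d\le5\delta$. We have not determined the coefficient for $d>5\delta$, or the smallest length at which (3) holds for overlapping recovery sets.
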